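# Sharp Empirical Convergence Rates for Max-Sliced Wasserstein Distances under Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-sliced Wasserstein distance between a log-concave distribution and its empirical measure decays at nearly the one-dimensional rate. For $p>1$, however, the known bounds of this type lose factors of the dimension or of $\log n$. We determine the worst-case rate for every order $1\le p<\infty$, every sample size, and every covariance matrix $\Sigma$, up to constants that depend only on $p$. For $p<2$, the rate is $\sqrt{\operatorname{Tr}(\Sigma)/n}$ for each log-concave distribution. For $p\ge2$, an explicit function of the spectrum of $\Sigma$ also enters. It grows like $\log\log n$ in any fixed dimension $d\geq 2$ and saturates at $(\log n)^{2/3}$ in high dimensions. No bound depends on the ambient dimension.

## 1 Introduction

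The max-sliced Wasserstein distance compares two distributions on $\mathbb R^d$ along the direction in which they differ most:
$$\overline{\mathsf W}_p(\mu,\nu):=\max_{\|\theta\|=1}\mathsf W_p(\mathfrak p^\theta_\sharp\mu,\mathfrak p^\theta_\sharp\nu),\qquad \mathfrak p^\theta(x)=\theta^\top x .$$
Let $\hat\mu_n$ be the empirical measure of $n$ independent samples from $\mu$. Then $\overline{\mathsf W}_p(\hat\mu_n,\mu)$ measures how well one sample represents all marginals of $\mu$ at once. We study this quantity for log-concave $\mu$.

### 1.1 Statistical Aspects of Max-Slicing

Early rates were obtained under transport or Poincaré inequalities [6, 7]. Building on the one-dimensional theory of [5], Nietert, Sadhu, Goldfeld and Kato [1, Theorem 1] treated log-concave $\mu$ with covariance $\Sigma$ of rank $k$. They proved
$$\mathbb E\,\overline{\mathsf W}_p(\hat\mu_n,\mu)\lesssim_p\|\Sigma\|_{\rm op}^{1/2}\Big(\frac{k\log n}{n^{1/p}}+\frac{\sqrt{k\log n}}{n^{1/(2\vee p)}}\Big).\tag{1}$$

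Two special cases have been sharpened. For $p=2$, $\Sigma=I_d$ and $n\gtrsim d$, Bartl and Mendelson [2, Theorem 1.6] proved the high-probability bound $\sqrt{d/n}\,\log^2(n/d)$. For $p=1$, Boedihardjo [4, Theorem 1.1] obtained the optimal rate $\sqrt{\operatorname{Tr}(\Sigma)/n}$; see [3] for $\mathsf W_1$ over general function classes. The bounds of [4] for $p>1$ concern arbitrary bounded distributions and decay as $n^{-1/(2p)}$. These results leave the correct form of (1) open for every $p>1$.

### 1.2 Contributions

We replace (1) by matching upper and lower bounds for all $p$, $n$ and $\Sigma$. For $p<2$, the rank is replaced by the effective rank $\operatorname{Tr}(\Sigma)/\|\Sigma\|_{\rm op}$ and all logarithms disappear. For $p\ge2$, a single observation can protrude beyond the population quantiles in a direction adapted to it. We compute the largest possible size of this effect from the eigenvalues of $\Sigma$, and construct distributions on cones that attain it.

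The upper bound treats the bulk of each projected sample by chaining, in norms that follow the local covariance of $\mu$. The largest order statistics are handled by a separate convexity argument.

## 2 Background and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_A=(v^\top Av)^{1/2}$, and $\mu\varphi=\int\varphi\,d\mu$. Relative entropy is denoted by $\mathsf{KL}$. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ are universal unless stated otherwise.

Let $\mathrm{LC}(\Sigma)$ be the set of log-concave probability measures with covariance $\Sigma\neq0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros. Set
$$\sigma_k=\sqrt{\lambda_k},\quad \sigma=\sigma_1,\quad R=\sqrt{\operatorname{Tr}\Sigma},\quad L=\log n,\quad H=\sum_{k\ge2}\log\Big(1+\frac{\lambda_kL^2}{\lambda_1k^3}\Big),$$
and abbreviate $\kappa=1+H$ and $D=R+\sigma\kappa$.

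**Log-concave measures.** We use the following classical facts freely; see [5, 13].

- Linear images of log-concave measures are log-concave.
- The $L^1$, $L^2$ and $\psi_1$ norms of an affine function, or of a seminorm, are comparable (Borell's lemma).
- A log-concave density $f$ on $\mathbb R$ satisfies $\|f\|_\infty\asymp1/\mathrm{sd}$ and $\|f\|_\infty\le ef(\text{mean})$. It has mass at least $1/e$ on each side of its mean.
- An isotropic log-concave density on $\mathbb R^2$ is at most $Ce^{-c\|x\|}$.

We also rely on four deeper theorems. In the first three, $\nu$ is log-concave on $\mathbb R^k$ with density $f$ and covariance $A$.

**(F1)** *Kannan–Lovász–Simonovits inequality*, proved in the recent preprints [8, Theorem 1.1] and [9]: $\operatorname{Var}_\nu\varphi\lesssim\|A\|_{\rm op}\,\nu\|\nabla\varphi\|^2$. Consequently $\|\varphi-\operatorname{med}\varphi\|_{\psi_1}\lesssim\|A\|_{\rm op}^{1/2}$ for 1-Lipschitz $\varphi$.

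**(F2)** *Slicing theorem* [10]: $c^k\le\|f\|_\infty\sqrt{\det A}\le C^k$.

**(F3)** If $\nu$ is centered, then $\{\xi:\nu e^{\pm\xi^\top x}\le e^k\}$ has volume at least $c^k/\sqrt{\det A}$. This is [11, Lemmas 2.2 and 2.3] combined with the Bourgain–Milman inequality.

**(F4)** *Majorizing measure theorem* [12]: a Euclidean set $T$ of Gaussian width $w$ has subsets $T_s$ with $|T_s|\le2^{2^s}$ and $\sup_{\theta\in T}\sum_{s\ge0}2^{s/2}\operatorname{dist}(\theta,T_s)\lesssim w$.

## 3 Empirical Convergence Rates

The following is our main result.

**Theorem 1 (Sharp max-sliced rates).** *For all $1\le p<\infty$, $n\ge2$ and $\Sigma\ne0$,*
$$\sup_{\mu\in\mathrm{LC}(\Sigma)}\mathbb E\,\overline{\mathsf W}_p(\hat\mu_n,\mu)\ \asymp_p\ r_{p,n}:=\begin{cases}R\,n^{-1/2},&p<2,\\ \big(R+\sigma\sqrt{\log n}+\sigma H\big)\,n^{-1/2},&p=2,\\ (R+\sigma H)\,n^{-1/p},&p>2.\end{cases}$$
*For $p<2$, the lower bound holds for every $\mu\in\mathrm{LC}(\Sigma)$.*

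The upper bound is deduced in Appendix B.1 from the two propositions of Section 4. The extremal distributions are constructed in Appendix B.2.

**Remark 1 (Size of $H$).** Using $\lambda_k\le\lambda_1\wedge(R^2/k)$ and comparing with integrals gives
$$H\lesssim\min\big\{L^{2/3},\ (LR/\sigma)^{1/2},\ (\operatorname{rank}\Sigma-1)\log(2+L)\big\}.$$
For $\Sigma=I_d$ with $d\ge2$, we have $H\asymp L^{2/3}$ if $L\le d^{3/2}$, and $H\asymp d\log(1+L/d^{3/2})$ otherwise.

**Remark 2 (Comparison with [1]).** By Remark 1, Theorem 1 implies (1). For $p>2$, fixed $\Sigma$ of rank $k\ge2$ and large $n$, the worst-case rate is $\sigma k\,n^{-1/p}\log\log n$. Thus the linear dependence on $k$ in (1) is necessary in this regime, and the one-dimensional rate $n^{-1/p}$ fails already in the plane. A related $\log\log n$ term appears in the approximation of random polytopes by floating bodies [14].

**Remark 3 (Comparison with [2, 4]).** The case $p=1$ is due to [4] and is included for completeness. For $p=2$ and $\Sigma=I_d$, the theorem replaces $\sqrt d\log^2(n/d)$ from [2] by the optimal $\sqrt d+\sqrt L+H$. For arbitrary $\Sigma$ and every $p$, the rate is $\sqrt{\operatorname{Tr}\Sigma}\,n^{-1/(2\vee p)}$ once the effective rank is at least $(\log n)^{4/3}$.

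## 4 Uniform Control of Projected Quantiles

After translating, rotating, and restricting to the affine hull of the support, we may assume that $\mu$ is centered and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ is invertible. Let $E=e_1^\perp$. A *slice* is a set
$$\Theta_t=\{te_1+w:\ w\in E,\ \|w\|\le1\},\qquad|t|\le1.$$
Working on one slice at a time is what removes the term $k=1$ from $H$. Statements about directions exclude $\theta=0$.

Given $\theta$, let $U=\theta^\top X$, with $X\sim\mu$, have density $f$, tail function $S(y)=\mathbb P(U>y)$, and upper quantile function $Q=S^{-1}$. Its local length scale is $h=S/f$, and we put $\eta=h\circ Q$. Let $U_{(1)}\ge\dots\ge U_{(n)}$ be the ordered projected sample and $S_n$ its empirical tail function. Define
$$\Delta(v)=U_{(\lceil nv\rceil)}-Q(v).$$
We add a subscript $\theta$ when needed. The quantile formula for $\mathsf W_p$ gives
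$$w_p(\theta)^p:=\mathsf W_p^p(\mathfrak p^\theta_\sharp\hat\mu_n,\mathfrak p^\theta_\sharp\mu)=\int_0^{1/2}\big(|\Delta_\theta|^p+|\Delta_{-\theta}|^p\big)\,dv.\tag{2}$$

Call $\theta$ *$B$-regular* on an interval $J\subset(0,1/2]$ if
$$nv\,\big(|\Delta(v)|\wedge\eta(v)\big)^3\le B\,\eta(v)\ \ \text{for all } v\in J,\qquad n\int_J\Delta^2\,\mathbf 1_{\{|\Delta|\le\eta/20\}}\,dv\le B.\tag{3}$$

**Proposition 1 (Small displacements).** *Fix a slice $\Theta$. With probability at least $0.9$, for all integers $l$ with $2\le2^l\le n$, every $\theta\in\Theta$ is*

*(a) $C(R^2+\sigma^2l)$-regular on $[2^{-l-1},1/2]$;*

*(b) $C\big(D^2+\eta_\theta(2^{-l})^2\log(2n2^{-l})\big)$-regular on $[2^{-l-1},2^{-l}]$.*

The proof, in Appendix B.3, chains distribution functions over directions, as is done for $\mathsf W_1$ in [3]. Here the chain starts at the local scale $h$ and stops at the size of the displacement. The remainders from all scales are bounded together by a potential argument in the style of Blackwell [19], which avoids a logarithmic loss.

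**Proposition 2 (Top order statistics).** *Fix a slice $\Theta$ and $C_0\ge1$, and put $\bar\sigma=\sigma+R/\sqrt n$. For $n\ge n_0(C_0)$, the following holds with probability at least $0.9$. Suppose $\theta\in\Theta$, an integer $1\le m\le n$, $h\in[R/\sqrt n,C_0\bar\sigma]$ and $q\in\mathbb R$ satisfy*
$$S_\theta(q+y)\le(m/n)e^{-y/h}\quad\text{for all }y\in\mathbb R.$$
*Then there are $r_i\ge0$ such that*
$$U_{(i)}-q\le r_i+C\bar\sigma\kappa\,i^{-2/3}\quad(i\le m),\qquad\sum_{i\le m}r_i^2\le C(R^2+mh^2),$$
*where $C$ depends only on $C_0$.*

Appendix B.4 first bounds the probability that $m$ points lie in a common halfspace of small measure. For this the normal vector is randomized, as in PAC-Bayesian margin bounds [20]. Dyadic blocks of order statistics are then combined by projecting onto nested convex sets.

## 5 Summary and Concluding Remarks

Theorem 1 identifies three sources of empirical max-sliced error for log-concave data. The term $R$ is already visible in the sample mean. The term $\sigma\sqrt{\log n}$ comes from a single exponential marginal and matters only at $p=2$. The term $\sigma H$ comes from adapting the direction to an extreme observation. For $p\ge2$ the result is a worst-case statement over $\mathrm{LC}(\Sigma)$. We leave open a characterization of the rate for each individual $\mu$.

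## Appendix A. Auxiliary Results

### A.1 The local scale

Both $S$ and $1-S$ are log-concave. Hence $h$ is nonincreasing, $-1/h\le f'/f\le f/(1-S)$, and
$$S(y+z)\le S(y)e^{-z/h(y)}\qquad(z\in\mathbb R).\tag{4}$$
On $\{0<S\le4/5\}$ it follows that $|f'/f|\le4/h$ and $h'=-1-hf'/f\in[-5,0]$. So if $0<S(y)\le3/4$, then $f(y+z)\le f(y)e^{4|z|/h(y)}$ for all $z$, and
$$f,\ S,\ h\ \text{ at }y+z\text{ are within a factor }3/2\text{ of their values at }y\text{ when }|z|\le h(y)/20.\tag{5}$$

The function $f\circ Q$ is concave. Therefore $f(Q(v))\ge(v\wedge(1-v))\|f\|_\infty$ and
$$(v'/v)f(Q(v))\le f(Q(v'))\le4f(Q(v))\qquad(v'\le v\le3/4).\tag{6}$$
On $(0,3/4]$ this gives $\eta(v)\lesssim\operatorname{sd}(U)\asymp\eta(1/2)$, and $\eta(v')\asymp\eta(v)$ whenever $v'\asymp v$.

Let $0<S(y)\le3/4$ and $\delta\le h(y)/20$. The weight $\tau_{y,\delta}(x)=e^{-|\theta^\top x-y|/\delta}$ then satisfies $\mu\tau_{y,\delta}\asymp\delta f(y)$. For affine $V$, let $\|V\|_{\theta,y}$ be the supremum, over such $\delta$, of the $L^2$ norm of $V$ under the log-concave probability measure proportional to $\tau_{y,\delta}\mu$.

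### A.2 Reweighted measures

**Lemma 1 (Comparison of second moments).** *Let $\nu$ be a log-concave probability measure with a density.*

*(a) Let $\nu'\propto e^\varphi\nu$, where $|\varphi|\le|V|$, $V$ is affine, and $t=\|V\|_{L^2(\nu)}\le c$. Then $\nu e^\varphi\asymp1$, and $\nu'W^2=(1+O(t))\,\nu W^2$ for all affine $W$. The second moment matrices $M,M'$ of the marginals on $E$ satisfy $\|M^{-1/2}M'M^{-1/2}-I\|_{\rm HS}\lesssim t$.*

*(b) Let $\nu=w(\theta^\top x)\mu$, where $\log w$ is $4/h(y)$-Lipschitz. Suppose the density $f_\nu$ of $\theta^\top x$ under $\nu$ satisfies $f_\nu(y)\gtrsim\|f_\nu\|_\infty$. Then $\|V\|_{\theta,y}\lesssim\|V\|_{L^2(\nu)}$ for all affine $V$.*

*Proof.* (a) Borell's lemma gives $\nu(e^\varphi-1)^2\lesssim t^2$. Hence $|\nu'\psi-\nu\psi|\lesssim t(\operatorname{Var}_\nu\psi)^{1/2}$ for every $\psi$. Apply this to $\psi=W^2$. For the last claim, choose coordinates on $E$ in which $M=I$ and take $\psi=x^\top Bx$. Its variance is $\lesssim\|B\|_{\rm HS}^2$ by (F1).

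(b) Write $V=a_0+a_1U_0+a_2W$, where $U_0$ is the standardization of $U$ and $(U_0,W)$ is isotropic under $\nu$. Omit $W$ if $V$ is a function of $U$. The bound on planar isotropic densities gives $f_\nu(u)\,\mathbb E[V^2\mid U=u]\lesssim\|f_\nu\|_\infty\,\nu V^2$ for all $u$. The conditional law given $U$ is the same under $\mu$ and $\nu$. Multiply by $e^{-|u-y|/\delta}/w(u)$ and integrate to obtain $\mu(\tau_{y,\delta}V^2)\lesssim\delta f(y)\,\nu V^2$. ∎

The determinant estimate in the next proof is essentially [15, Lemma 5.1]. Its use for bounding eigenvalues is close to [16, Section 3].

**Lemma 2 (Covariance at bounded entropy).** *Let $\nu$ be log-concave with $\mathsf{KL}(\nu\|\mu)\le s:=C_2L$, and let $A$ be the covariance of its marginal on $E$. For every $x>0$,*
$$\log\det(I+xA)\lesssim_{C_2}xR^2+\kappa+\kappa^{3/2}\sigma\sqrt x .$$

*Proof.* Write $A=\Sigma_E^{1/2}\tilde A\Sigma_E^{1/2}$, where $\Sigma_E$ is the restriction of $\Sigma$ to $E$. Apply $\Sigma_E^{-1/2}$ to the $E$-marginals and project onto the top $k$ eigenvectors of $\tilde A$. This maps $\mu$ to an isotropic density $f_0=\|f_0\|_\infty e^{-\psi}$ on $\mathbb R^k$. It maps $\nu$ to a density $f_1$ whose entropy relative to $f_0$ is at most $s$.

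Since $\psi$ is convex with minimum $0$, dilation about its minimizer gives $\int e^{-t\psi}\le t^{-k}/\|f_0\|_\infty$ for $0<t\le1$. The variational formula for entropy gives $\int\psi f_1\le2s+2\log\int e^{\psi/2}f_0\le2(s+k)$. With $t=k/(k+s)$, it also gives
$$-\log\|f_1\|_\infty\le-\int f_1\log f_1\le t\int\psi f_1+\log\int e^{-t\psi}\le2k+k\log(1+s/k)-\log\|f_0\|_\infty .$$
By (F2), the $k$th eigenvalue of $\tilde A$ is $\lesssim(1+s/k)^2$. By Weyl's product inequality, the $(2k-1)$th eigenvalue of $A$ is $\lesssim\lambda_{k+1}(1+s/k)^2$. Thus
$$\log\det(I+xA)\lesssim_{C_2}xR^2+\sum_{k\ge2}\log\big(1+x\lambda_kL^2/k^2\big).$$

Put $t_k=\lambda_kL^2/(\lambda_1k^3)$, $y=1\vee(x\kappa\lambda_1)$ and $k_0=\lceil2\kappa\rceil+1\le4\kappa$. The sequence $t_k$ is nonincreasing, so the definition of $H$ forces $t_{k_0}<1$. For $k\le k_0$, the $k$th summand is at most $\log(1+t_k)+\log(4y)$. For $k>k_0$, it is at most $\log(1+64y\kappa^2/k^2)$. The sum is therefore $\lesssim\kappa\sqrt y$. ∎

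### A.3 Gaussian perturbations and codes

The next lemma is a version of Paouris' negative moment estimates [17]. We prove it by dimension reduction, in the spirit of [18].

**Lemma 3 (Small balls).** *Let $Y$ be centered and log-concave with $\mathbb E\|Y\|^2\le k\in\mathbb N$. The set $\{g:\mathbb Ee^{c|g^\top Y|}\le2e^k\}$ has standard Gaussian measure at least $e^{-Ck}$.*

*Proof.* Let $\Gamma$ be a standard Gaussian matrix with $k$ rows. With probability at least $1/2$, $\mathbb E_Y\|\Gamma Y\|^2\le2k^2$. Fix such a $\Gamma$ and let $W=\Gamma Y/\sqrt k+Z$, with $Z\sim\mathcal N(0,I_k)$ independent. Then $\det\operatorname{Cov}W\le3^k$.

By (F3), the symmetric convex set $K=\{\xi:\mathbb Ee^{\pm\xi^\top W}\le e^k\}$ has volume at least $e^{-Ck}$. It lies in the ball of radius $\sqrt{2k}$. Integration in polar coordinates shows that, for small $c$, a uniform unit vector $a$ satisfies $c\sqrt k\,a\in K$ with probability at least $e^{-C'k}$. In that case $\mathbb Ee^{\pm ca^\top\Gamma Y}\le e^k$. Finally, $\Gamma^\top a$ is a standard Gaussian vector. ∎

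We will also need to shift Gaussian measures. Let $A\succeq0$ on $E$, $\mathcal S\subset E$ and $\xi\in\xi_0+E$. Comparing densities and then applying Cauchy–Schwarz gives
$$\mathcal N(\xi_0,\varsigma^2I_E)(\xi+\mathcal S)\ \ge\ \frac{e^{-\|\xi-\xi_0\|^2/\varsigma^2}}{\det(I+xA)}\Big[\mathcal N\big(0,\varsigma^2(I+xA)^{-1}\big)(\mathcal S)\Big]^2.\tag{7}$$

A *code* on a set is a map into a countable set whose values carry *lengths* $\ell\ge1$ with $\sum e^{-\ell}\le1$.

**Lemma 4 (Multiscale codes).** *Let $T$ have Gaussian width $w$ in some Euclidean norm. Let $\delta_j=2^{-j}\delta_0$ and $\epsilon>0$. There are codes $\theta\mapsto\theta_j\in T$, $j\ge0$, such that $\theta_j$ is within $\epsilon\delta_j$ of $\theta$ and $\sum_j\delta_j\sqrt{\ell_j}\lesssim\delta_0+w/\epsilon$ for every $\theta\in T$.*

*Proof.* Take $T_s$ from (F4). Let $s$ be minimal with $\operatorname{dist}(\theta,T_s)\le\epsilon\delta_j$. Choose a nearest $\theta_j\in T_s$ and set $\ell_j=2^{s+1}$. The $\delta_j$ that correspond to a given $s\ge1$ sum to at most $2\operatorname{dist}(\theta,T_{s-1})/\epsilon$. ∎

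## Appendix B. Proofs of Results in the Main Text

### B.1 Proof of Theorem 1: upper bound

Since $\mathbb E\overline{\mathsf W}_p(\hat\mu_n,\mu)\lesssim_pR$, we may assume that $n$ is large.

**Step 1: reduction to one slice.** Let $Z_t=\sup_{\Theta_t}w_p$, where $t$ ranges over $0$ and the numbers $\pm2^{-a}$ with $1\le2^a\le2n$. Changing the first coordinate of a unit vector by at most $1/n$ turns it into $c\theta$, with $c\in[1,2]$ and $\theta$ in one of these $O(L)$ slices. Hence
$$\mathbb E\overline{\mathsf W}_p(\hat\mu_n,\mu)\le2\,\mathbb E\max_tZ_t+C_p\sigma/n.$$
As a function of $(\Sigma^{-1/2}X_i)_{i\le n}$, $Z_t$ is Lipschitz with constant $n^{-1/(2\vee p)}(|t|\sigma+\sigma_2)$. Apply (F1). Sum the deviations over slices with $|t|\sigma\ge\sigma_2$, and use the $\psi_1$ maximal inequality for the others. This gives
$$\mathbb E\max_tZ_t\le\max_t\operatorname{med}Z_t+Cn^{-1/(2\vee p)}\big(\sigma+\sigma_2\log(1+L)\big).$$
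By concavity, $\sigma_2\log(1+L)\le\sigma\log(1+\sigma_2L/\sigma)\lesssim\sigma\kappa$. For $p\ge2$ it therefore suffices to show that $\operatorname{med}Z_t\lesssim_pr_{p,n}$.

For $p<2$ a single slice suffices. Prepend an independent $\mathcal N(0,\lambda_1)$ coordinate to $X$. This changes $R$ by a factor of at most $\sqrt2$, and the original unit ball becomes $\Theta_0$.

Fix a slice $\Theta$. We work on the event, of probability at least $0.6$, that Propositions 1 and 2 hold for both $\Theta$ and $-\Theta$. Since $\kappa\lesssim L^{2/3}$,
$$\bar\sigma\kappa\lesssim D,\qquad\Big(\frac1n\sum_{i\le n}(\bar\sigma\kappa\,i^{-2/3})^p\Big)^{1/p}\lesssim_pr_{p,n}.\tag{8}$$
For $p<2$ the second bound uses $\min\{1/p,2/3\}>1/2$.

**Step 2: good levels.** Put $B(v)=R^2+\sigma^2\log(1/v)$ if $p\le2$, and $B(v)=D^2$ if $p>2$. Given $\theta\in\pm\Theta$, call $v\le1/2$ *good* if $nv\,\eta(v)^2\ge KB(v)$, where $K$ is a large universal constant. Since $\eta\lesssim\sigma\le R$, good levels satisfy $nv\gtrsim K$. For $K$ large, Proposition 1 and the first condition in (3) give $|\Delta(v)|\le\eta(v)/20$ at every good level.

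Suppose $1/2$ is not good. This condition is the same for $\theta$ and $-\theta$, and implies $\operatorname{sd}(U)\lesssim\sqrt{B(1/2)/n}$. Apply Proposition 2 to $\pm\theta$ with $m=n$ and $h=q=C\sqrt{B(1/2)/n}$. By (8), $(n^{-1}\sum_i|U_{(i)}|^p)^{1/p}\lesssim_pr_{p,n}$. The same bound holds for $(\mathbb E|U|^p)^{1/p}$, so $w_p(\theta)\lesssim_pr_{p,n}$.

Otherwise the good levels form an interval $[v_*,1/2]$, with equality at $v_*\ge1/n$. Set $q=Q(v_*)$, $h=\eta(v_*)$ and $m=\lceil nv_*\rceil$. Then $mh^2\asymp B(v_*)$, and Proposition 2 applies by (4). For $v<v_*$ we have $q\le Q(v)\le q+h\log(v_*/v)$ and $U_{(\lceil nv\rceil)}\ge q-h$. Therefore
$$|\Delta(v)|\le(U_{(\lceil nv\rceil)}-q)_++h\log(ev_*/v)\qquad(v<v_*).\tag{9}$$

**Step 3: $p\le2$.** Use Proposition 1(a) on the good levels, and (9) with Proposition 2 below them. This yields $|\Delta(v)|\le\Delta'(v)+C\bar\sigma\kappa\lceil nv\rceil^{-2/3}$, for a function $\Delta'\geq0$ satisfying
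$$n\int_v^{1/2}\Delta'^2\lesssim R^2+\sigma^2\log(n\wedge v^{-1})\qquad(0<v\le1/2).$$
For $p=2$, let $v\to0$. For $p<2$, Hölder's inequality on dyadic intervals gives
$$\int_0^{1/2}\Delta'^p\lesssim\sum_{l\ge1}2^{-l(1-p/2)}(R^2l/n)^{p/2}\lesssim_p(R^2/n)^{p/2}.$$
In both cases (2) and (8) conclude the proof.

**Step 4: $p>2$.** Let $m_l=n2^{-l}$. By Proposition 1(b), good levels in $[2^{-l-1},2^{-l}]$ satisfy $|\Delta|^3\lesssim D^3\log(2m_l)/m_l$. They contribute $\lesssim D^2\log(2m_l)$ to $n\int\Delta^2$. Hence
$$n\int_{v_*}^{1/2}|\Delta|^p\lesssim_pD^p\sum_{l:\,m_l\ge1}m_l^{-(p-2)/3}\log^{(p+1)/3}(2m_l)\lesssim_pD^p.$$
For $i\le m$, apply Proposition 2 with $(m,q)$ replaced by $(i,\,q+h\log(m/i))$. Since the order statistics decrease, this gives $U_{(i)}-q\lesssim D/\sqrt i+h\log(em/i)$. By (9), $n\int_0^{v_*}|\Delta|^p\lesssim_pD^p+mh^p\lesssim_pD^p$. Now use (2). ∎

### B.2 Proof of Theorem 1: lower bounds

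The distance $\overline{\mathsf W}_p$ dominates the distance between means. The sample mean is log-concave, so Borell's lemma gives $\mathbb E\overline{\mathsf W}_p(\hat\mu_n,\mu)\gtrsim R/\sqrt n$ for every $\mu\in\mathrm{LC}(\Sigma)$. This settles $p<2$, and also bounded $n$.

Let $p\ge2$ and let $n$ be large. It suffices to attain each term separately. We use
$$\overline{\mathsf W}_p(\hat\mu_n,\mu)\ge\|\theta\|^{-1}(2n)^{-1/p}\big(U_{(1)}-Q_\theta(1/(2n))\big)_+,\tag{10}$$
which holds for all $\theta$ simultaneously.

**The terms $R$ and $\sigma\sqrt L$.** Let $X=(\sigma T,X')$, where $T$ is standard exponential and $X'\sim\mathcal N(0,\Sigma_E)$ is independent. For $\theta=e_1+w\in\Theta_1$,
$$S_\theta(y)\le e^{-y/\sigma}\,\mathbb Ee^{w^\top X'/\sigma}\le e^{1/2-y/\sigma}.$$
With probability at least $c$, the largest $T_i$ exceeds $\log(2n)+2$. Choose $w$ to be the direction of the corresponding $X_i'$. Then (10) gives the lower bound $c(\sigma+\mathbb E\|X'\|)n^{-1/p}\gtrsim Rn^{-1/p}$.

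Next, $\operatorname{Var}T_{(i)}=\sum_{k=i}^nk^{-2}$. Hence $\mathbb Ew_2(e_1)^2\ge\sigma^2n^{-1}\sum_i\operatorname{Var}T_{(i)}\ge\sigma^2L/n$, as in [5]. By (F1), $\operatorname{Var}w_2(e_1)\lesssim\sigma^2/n$. So $\mathbb Ew_2(e_1)\gtrsim\sigma\sqrt{L/n}$.

**The term $\sigma H$.** Let $x_k=\sigma_kL/(\sigma k^{3/2})$. Let $K\le L^{2/3}$ be the last index with $x_K\ge C_3$, a large universal constant. For $k>K$ we have $x_k\le C_3((K+1)/k)^{3/2}$, so these indices contribute $O(K)$ to $H$. If $K=1$, then $\sigma H\lesssim R$ and we are done.

Otherwise, for $2\le k\le K$ put $\alpha_k=\sigma_k/(\sigma K^{3/2})$. Then $L\alpha_k\ge C_3$ and $\sum_k\alpha_k\le1$. Set $Y=\sum_{k=2}^K\log(L\alpha_k)$. Since $x_k=L\alpha_k(K/k)^{3/2}$, we have $H\lesssim Y+K\lesssim Y\le H$.

Let $(T,z_2,\dots,z_K)$ have the log-concave density proportional to
$$\exp\Big(-T-\sum_k\alpha_kz_k^2/T\Big)\quad\text{on }\{T\ge2K,\ |z_k|\le T\}.$$
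Put $\zeta=z/T$, $N(\zeta)=1+\sum_k\alpha_k\zeta_k^2\in[1,2]$ and $\Psi=TN(\zeta)$. The density of $(T,\zeta)$ is proportional to $T^{K-1}e^{-TN(\zeta)}$. This has two consequences.

- Given $\zeta$, the log-density of $T$ has slope in $[-2,-1/2]$. Thus $\mathbb E(T-2K)^2\le8$. Also, the number $\psi_n$ defined by $\mathbb P(\Psi>\psi_n)=1/n$ is at least $L/2$.
- Conditionally on $\Psi\ge4K$, the variables $\Psi$ and $\zeta$ are independent. The density of $\zeta$ is then at most $2$, and the hazard rate of $\Psi$ lies in $[1/2,1]$.

For $\zeta^0\in[-1,1]^{K-1}$, consider the linear functional
$$V=T\Big(1-\sum_k\alpha_k(\zeta_k^0)^2\Big)+2\sum_k\alpha_k\zeta^0_kz_k=\Psi-T\sum_k\alpha_k(\zeta_k-\zeta_k^0)^2.$$
Let $y=\psi_n-Y/4$. For large $n$ we have $y\ge L/4\ge4K$. Since $T\ge\Psi/2$, the event $V>y$ implies $\Psi>y+\frac y2\sum_k\alpha_k(\zeta_k-\zeta_k^0)^2$. Hence, for $C_3$ large,
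$$\mathbb P(V>y)\le2\,\mathbb P(\Psi>y)\int e^{-\frac y4\sum_k\alpha_k(\zeta_k-\zeta^0_k)^2}d\zeta\le\frac{2e^{Y/4}}n\prod_k\Big(\frac{16\pi}{L\alpha_k}\Big)^{1/2}\le\frac1{2n}.$$
With probability at least $1-1/e$, some sample point has $\Psi>\psi_n$. Choose $\zeta^0$ to be its value of $\zeta$. At that point $V=\Psi>y+Y/4$.

By symmetry, $(\sigma T,\sigma_2z_2/K,\dots,\sigma_Kz_K/K)$ has diagonal covariance, with entries $\lesssim\lambda_k$. In these coordinates $\sigma V$ is a linear functional of norm at most $\sqrt5$. Rescale each coordinate by a factor $\gtrsim1$ and append independent Gaussian coordinates to obtain $\mu\in\mathrm{LC}(\Sigma)$. The norm of $\sigma V$ stays bounded. Now (10) gives $\mathbb E\overline{\mathsf W}_p(\hat\mu_n,\mu)\gtrsim\sigma Hn^{-1/p}$. ∎

### B.3 Proof of Proposition 1

Both parts follow from the next lemma, in which $\mu$ need not be centered.

**Lemma 5 (Chaining).** *There is a universal $\epsilon>0$ with the following property. Let $\Theta'$ be a subset of a slice, $0<3u_1\le u_2\le3/4$, and $I_\theta=\{u_1\le S_\theta\le u_2\}$. Let $\delta_j=2^{-j}\delta_0$, where $h_\theta\le20\delta_0$ on $I_\theta$. Let $G\succ0$ on $E$.*

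*Suppose that for each $j\ge0$ there is a code $\theta\mapsto(\theta_j,B_j)$ on $\Theta'$, with lengths $\ell_j$, where $\theta_j\in\theta+E$ and $B_j\succeq0$ on $E$. Suppose that for every $\theta\in\Theta'$:*

*(i) $\|v^\top x\|_{\theta,y}\le\|v\|_{G+B_j}$ for all $v\in E$ and all $y\in I_\theta$ with $h_\theta(y)\ge20\delta_j$;*

*(ii) $\|\theta-\theta_j\|_{G+B_j}\le\epsilon\delta_j$, $\operatorname{rank}B_j\le\ell_j$, and $I_\theta\subset[-\ell_j\delta_j,\ell_j\delta_j]$;*

*(iii) $\operatorname{Tr}G\le\Gamma^2$ and $\sum_j\delta_j\sqrt{\ell_j}\le\Gamma$.*

*Then for $u\ge1$, with probability at least $1-e^{-u}$, every $\theta\in\Theta'$ is $C(\Gamma^2+\delta_0^2u)$-regular on $[2u_1,2u_2/3]$.*

#### B.3.1 Proof of Lemma 5

Enlarging $\Gamma$, we may assume $\delta_0^2u\le\Gamma^2$.

**Step 1: a Lipschitz test function.** We use Minty's parametrization of the monotone coupling,
$$g_0(y)=\sup\{r:S_n(y+r)\ge S(y-r)\}.$$
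This function is 1-Lipschitz, and $g_0(Q(v)+\Delta(v)/2)=\Delta(v)/2$. On $I_\theta$ define the 5-Lipschitz function $g=\operatorname{sign}(g_0)(|g_0|\wedge h)$, and put $\mathcal E=n\int_{I_\theta}g^2f$.

If $g>0$ then $S_n(y)\ge S(y-g(y))$. If $g<0$ the reverse inequality holds. So (5) gives
$$\mathcal E\lesssim n\int_{I_\theta}g\,(S_n-S)\,dy.\tag{11}$$

We claim that $\theta$ is $C\mathcal E$-regular on $[2u_1,2u_2/3]$. Let $t=|\Delta(v)|\wedge(\eta(v)/20)$. Then $|g|\ge t/3$ on $Q(v)+\operatorname{sign}(\Delta(v))[t/3,2t/3]\subset I_\theta$, which gives the first condition in (3).

For the second, change variables to $y=Q(v)+\Delta(v)/2$. This map is decreasing, with $|y'(v)|=1/(2f(Q(v)))$ almost everywhere. Where $|\Delta|\le\eta/20$, we have $y\in I_\theta$, $g(y)=\Delta(v)/2$ and $f(y)\asymp f(Q(v))$. The claim follows, and it remains to prove $\mathcal E\lesssim\Gamma^2$.

**Step 2: the chain.** Let $\alpha\le1/20$ be a small constant, chosen last. Implicit constants below do not depend on it. For $y\in I_\theta$ with $g(y)\neq0$, let
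$$j_0(y)=\min\{j:\delta_j\le h(y)/20\},\qquad j_1(y)=\min\{j:\delta_j\le\alpha|g(y)|\}.$$
Then $j_0\le j_1$ and $\delta_{j_0}\ge h(y)/40$. Also $|g(y)|\le2\delta_j/\alpha$ for $j\le j_1$.

Put $\chi_j(y,x)=\mathbf 1\{\theta_j^\top x>\delta_j\lfloor y/\delta_j\rfloor\}$ for $j\ge j_0(y)$, and $\chi_j=0$ otherwise. Then $\int_{I_\theta}g(y)\mathbf 1\{\theta^\top x>y\}\,dy=\sum_jF_j(x)+F_*(x)$, where
$$F_j=\int_{\{j_0\le j\le j_1\}}g\,(\chi_j-\chi_{j-1})\,dy,\qquad F_*=\int g\,\big(\mathbf 1\{\theta^\top x>y\}-\chi_{j_1}\big)\,dy.$$

Write $V_j=(\theta-\theta_j)^\top x$. For $j\ge j_0$, $\chi_j$ can differ from $\mathbf 1\{U>y\}$ only when $|U-y|\le|V_j|+\delta_j$. For any $V$,
$$\mathbf 1\{|U-y|\le|V|+2\delta_j\}\,e^{|U-y|/\delta_j}\le e^4\,\tau_{y,\delta_j}\,e^{2|V|/\delta_j}.\tag{12}$$
By (i), (ii) and Borell's lemma, the right side has $\mu$-integral $\lesssim\delta_jf(y)$ for $V=V_j$. The same holds for $V=V_{j-1}$ when $j>j_0$. Using (4) for the first link $j=j_0$, we obtain
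$$\mu\big(|\chi_j-\chi_{j-1}|\,e^{|U-y|/(80\delta_j)}\big)\lesssim\delta_jf(y)\qquad(j\ge j_0).$$

Hölder's inequality in $y$, with this exponential weight, gives $n\mu|F_j|^k\le(Ck\delta_j)^k(\delta_j/\alpha)^{k-2}\mathcal E$ for $k\ge2$. By Bernstein's inequality, any fixed $F$ with these moment bounds satisfies
$$[F]_q:=\|n(\hat\mu_n-\mu)F\|_{L^q}\lesssim\delta_j\sqrt{q\mathcal E}+\delta_j^2q/\alpha\qquad(q\geq1).$$

Now $[\cdot]_q$ is a deterministic seminorm. The function $F_j$ lies in a linear space of dimension $O(\ell_{j-1}+\ell_j)$, determined by the codewords $j-1$ and $j$ (put $\ell_{-1}=0$). Take $q_j=C(\ell_{j-1}+\ell_j+j+u)$ and apply Markov's inequality on a $1/2$-net of the unit ball of $[\cdot]_{q_j}$. With probability at least $1-e^{-u}/2$, we get $|n(\hat\mu_n-\mu)F|\le2e[F]_{q_j}$ for all $j$, all codewords, and all $F$ in the corresponding space.

Summing over $j$ with (iii), and applying (12) to $F_*$, gives
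$$\sum_j|n(\hat\mu_n-\mu)F_j|\lesssim\Gamma\sqrt{\mathcal E}+\Gamma^2/\alpha,\qquad n\mu|F_*|\lesssim\alpha\mathcal E.\tag{13}$$

**Step 3: decomposing the empirical remainder.** Let $Y_j$ be the set of grid points $z=\delta_j\lfloor y/\delta_j\rfloor$ with $j_1(y)=j$. Choose one such $y=y_z$ for each $z$, and define
$$\omega_j(x)=\sum_{z\in Y_j}e^{-|\theta_j^\top x-z|/\delta_j},\qquad N_j=n\delta_j\sum_{z\in Y_j}f(y_z).$$
By (5), the interval $I_\theta\cap[y_z-\delta_j,y_z+\delta_j]$ has length at least $\delta_j$, and $f\asymp f(y_z)$ on it. Moreover $\delta_j/(2\alpha)\le|g|\le3\delta_j/\alpha$ there. These intervals therefore have bounded overlap as $j$ and $z$ vary, so
$$\sum_j\delta_j^2N_j\lesssim\alpha^2\mathcal E.\tag{14}$$

Let $J_j$ be the set of $i\leq n$ for which $j$ is the smallest value of $j_1(y)$ among the $y$ where the integrand of $F_*(X_i)$ is nonzero. These sets are disjoint, and
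$$\omega_j(X_i)\ge e^{-1-|V_j(X_i)|/\delta_j}\qquad(i\in J_j).\tag{15}$$
For $i\in J_j$ we have $|F_*(X_i)|\le4\alpha^{-1}\sum_{l\ge j}\delta_l(|V_l(X_i)|+\delta_l)$. Telescoping $V_l$ gives $n\hat\mu_n|F_*|\lesssim(T+T')/\alpha$, where
$$T=\sum_j\sum_{i\in J_j}\delta_j\big(|V_j(X_i)|+\delta_j\big),\qquad T'=\sum_l\sum_{j\le l}\sum_{i\in J_j}\delta_l\big|(\theta_{l+1}-\theta_l)^\top X_i\big|.$$
We show next that $T+T'\lesssim\Gamma^2+\alpha^2\mathcal E$.

**Step 4: the potential argument.** Let $d_j$ be the number of eigenvalues of $G$ above $\epsilon^2\delta_j^2$. Then $\sum_j\delta_j^2d_j\lesssim\Gamma^2/\epsilon^2$. Intersect the span of the other eigenvectors with $\ker B_j$, and let $P_j$ be the orthogonal projection onto this subspace of $E$. Thus $\|P_jv\|_{G+B_j}\le\epsilon\delta_j\|P_jv\|$.

The vector $w_j=\theta-\theta_j-P_j\theta$ satisfies $\|w_j\|_{G+B_j}\le2\epsilon\delta_j$. It lies in $(E\cap\ker P_j)+\mathbb RP_j\theta_j$. This space is determined by the codeword and has dimension at most $\ell_j+d_j+1$. In it, choose a set of at most $5^{\ell_j+d_j+1}$ vectors of $(G+B_j)$-norm at most $4\epsilon\delta_j$, whose convex hull contains the ball of radius $2\epsilon\delta_j$. Add the vector $\theta_{j+1}-\theta_j$ and call the resulting set $\mathcal W_j$.

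A *labelling* assigns a level $j$ and a sign $\varepsilon_i$ to some of the indices $i\le n$. List the labelled indices by increasing level, breaking ties by index. Put $\Phi(s)=(\Gamma^4+\|s\|^2)^{1/2}$. Let $\xi_i$ be $\nabla\Phi$ evaluated at the sum of the vectors $\varepsilon_{i'}\delta_{j'}P_{j'}X_{i'}$ over the indices $i'$ listed before $i$, where $j'$ is the level of $i'$. Then $\|\xi_i\|\le1$, and $\xi_i$ depends only on earlier points.

Use the labelling given by the sets $J_j$ and the signs of $\theta^\top P_jX_i$. The function $\Phi$ is 1-Lipschitz with Hessian at most $\Gamma^{-2}I$. Apply Taylor's formula when $\|P_jX_i\|\le2\Gamma$, and the Lipschitz bound otherwise. Since the $E$-component of $\theta$ has norm at most $1$, we get
$$\sum_j\sum_{i\in J_j}\delta_j|\theta^\top P_jX_i|\le\Gamma^2+4\sum_j\sum_{i\in J_j}\delta_j^2\,\psi_j(\xi_i,X_i),\tag{16}$$
where
$$\psi_j(\xi,x)=1+\delta_j^{-1}\big(|\xi^\top P_jx|+(\|P_jx\|-\Gamma)_+\big).$$

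Let $A$ be a large constant. Fix $l$, the codewords $0,\dots,l+1$, the sets $Y_0,\dots,Y_l$, and $w\in\mathcal W_l$. For $j\le l$ put
$$m_j(\xi,x)=\omega_j(x)\exp\big(A\psi_j(\xi,x)+A|w^\top x|/\delta_l\big),\qquad N'_j=n\sup_{\|\xi\|\le1}\mu\,m_j(\xi,\cdot).$$
Sum $\prod_im_{j(i)}(\xi_i,X_i)$ over all labellings with levels $j(i)\le l$. Integrating out the points in reverse order bounds the expectation of this sum by
$$\Big(1+\frac2n\sum_{j\le l}N_j'\Big)^n\le\exp\Big(2\sum_{j\le l}N'_j\Big).$$

Apply Markov's inequality and a union bound over the fixed data. With probability at least $1-e^{-u}/2$, for all such data and all labellings,
$$\sum_i\log m_{j(i)}(\xi_i,X_i)\le K_l+2\sum_{j\le l}N_j',\qquad K_l:=C\Big(u+d_l+\sum_{j\le l+1}\ell_j\Big).\tag{17}$$
By (iii), $\sum_l\delta_l^2K_l\lesssim_\epsilon\Gamma^2$.

Now take the data that arise from $\theta$. Each summand of $\omega_j$ is at most $\tau_{y_z,\delta_j}e^{1+|V_j|/\delta_j}$. Consider the probability measure proportional to $\tau_{y_z,\delta_j}\mu$. Under it, (i) and Borell's lemma show that $V_j/\delta_j$, $\xi^\top P_jx/\delta_j$ and $w^\top x/\delta_l$ have $\psi_1$ norm $O(\epsilon)$. So does $(\|P_jx\|-\Gamma)_+/\delta_j$, by (F1), because $\mathbb E\|P_jx\|^2\le\operatorname{Tr}G\le\Gamma^2$. Hence $N_j'\lesssim e^AN_j$, provided $A\epsilon\le c$.

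Inserting (15) into (17) gives
$$A\sum_{j\le l}\sum_{i\in J_j}\Big(\psi_j(\xi_i,X_i)+\frac{|w^\top X_i|}{\delta_l}\Big)\le K_l+Ce^A\sum_{j\le l}N_j+\sum_{j\le l}\sum_{i\in J_j}\Big(1+\frac{|V_j(X_i)|}{\delta_j}\Big).\tag{18}$$
By convexity, (18) also holds for $w=w_l$. Multiply it by $\delta_l^2$ and sum over $l$. Using (14), (16) and $V_j=\theta^\top P_jx+w_j^\top x$, we find
$$T\le C_{A,\epsilon}(\Gamma^2+\alpha^2\mathcal E)+(C/A)\,T,$$
with $C$ independent of $A$ and $\epsilon$. Fix $A=2C$, and then fix $\epsilon$ small. This bounds $T$. The same summation with $w=\theta_{l+1}-\theta_l$ then bounds $T'$.

Together with (11) and (13), we obtain $\mathcal E\lesssim\Gamma\sqrt{\mathcal E}+\Gamma^2/\alpha+\alpha\mathcal E$. Taking $\alpha$ small gives $\mathcal E\lesssim\Gamma^2$. ∎

#### B.3.2 Proof of part (a)

Fix $l$ and take $u_1=2^{-l-2}$, $u_2=3/4$ and $\delta_0=C\sigma$. We construct the code at scale $\delta=\delta_j$. Let $\mu_\xi\propto e^{\xi^\top x}\mu$. Write $|v|_\xi$ for the standard deviation of $v^\top x$ under $\mu_\xi$, and $M(\xi)$ for the second moment matrix of its marginal on $E$. Put
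$$\gamma^*=\sup\{0\le\gamma\le1/\delta:\ \mathsf{KL}(\mu_{\gamma\theta}\|\mu)\le l+2\}.$$

**Step 1: reduction to tilts.** Let $y\in I_\theta$ with $h(y)\ge20\delta$. If $y>0$, choose $\gamma>0$ so that $U$ has mean $y$ under $\mu_{\gamma\theta}$. Chernoff's bound gives $\mathsf{KL}(\mu_{\gamma\theta}\|\mu)\le\log(1/S(y))\le l+2$. The tilted density is at most $e$ times its value at $y$. Hence $f(y+z)\le ef(y)e^{-\gamma z}$, and so $\gamma\le e/h(y)\le1/\delta$. If $y\le0$, then $f(y)\gtrsim\|f\|_\infty$ and we take $\gamma=0$. In either case Lemma 1(b) gives
$$\|v^\top x\|_{\theta,y}\lesssim\|v\|_{M(\gamma\theta)}\quad(v\in E),\qquad\text{for some }\gamma\in[0,\gamma^*].\tag{19}$$

The derivative of $\mathsf{KL}(\mu_{\gamma\theta}\|\mu)$ in $\gamma$ is $\gamma|\theta|_{\gamma\theta}^2$. Use Lemma 1(a) for $\gamma\le c/\sigma$, and Cauchy–Schwarz for larger $\gamma$, to get
$$\int_0^{\gamma^*}|\theta|_{\gamma\theta}\,d\gamma\lesssim\sqrt{l(j+1)}.\tag{20}$$

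**Step 2: following the tilts.** By Lemma 1(a), there is $c_1>0$ such that $|\xi'-\xi|_\xi\le3c_1$ has two consequences. Second moments of affine functions under $\mu_\xi$ and $\mu_{\xi'}$ agree within a factor $2$. Also $\|\log(M(\xi)^{-1/2}M(\xi')M(\xi)^{-1/2})\|_{\rm HS}\le1$.

Let $\zeta=c\epsilon\delta\le c_1\delta/4$, with $c$ small, and let $\bar N=\lceil C\sqrt{l(j+1)}\rceil$. Lemma 4 provides $\theta^0\in\Theta$ with $\|\theta-\theta^0\|_{4\Sigma}\le\zeta$. The corresponding lengths satisfy $\sum_j\delta_j\sqrt{\ell_j^0}\lesssim R$.

Start from $\gamma_0=0$, $\xi_0=0$, $\hat\theta=\theta^0$ and $\hat G=4\Sigma_E$. We perform at most $\bar N$ steps, maintaining
$$|\gamma_i\theta-\xi_i|_{\xi_i}\le c_1,\qquad M(\xi_i)\preceq\hat G,\qquad\|\theta-\hat\theta\|_{\hat G}\le2\zeta.\tag{21}$$
Set $\gamma_{i+1}=\min\{\gamma_i+c_1/|\hat\theta|_{\xi_i},\,1/\delta\}$ and $\xi_{i+1}=\gamma_{i+1}\hat\theta$. By (21), $|\theta-\hat\theta|_{\xi_i}\le c_1\delta/2$. So $\xi_{i+1}$, and all $\gamma\theta$ with $\gamma_i\le\gamma\le\gamma_{i+1}$, lie within $3c_1$ of $\xi_i$ in the norm $|\cdot|_{\xi_i}$. The first condition in (21) persists.

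To restore the second condition, let $\beta_k\le2$ be the eigenvalues of $\hat G^{-1}M(\xi_{i+1})$. For each $\beta_k>1$, take a $\hat G$-unit eigenvector $v$ and add $gg^\top$ to $\hat G$, where $g=\sqrt7\,\hat Gv$. This *update* divides $\beta_k$ by $8$ and leaves the other eigenvalues unchanged.

To count updates, consider $\Pi=(\sum_k\log_+^2(4\beta_k))^{1/2}$, which starts at $0$. By the Gelfand–Naimark–Lidskii inequality [21, Section III.4], replacing $M$ by $M'$ moves the ordered vector $(\log\beta_k)$ by at most $\|\log(M^{-1/2}M'M^{-1/2})\|_{\rm HS}$. Each step therefore raises $\Pi$ by at most $1$. Each update lowers $\Pi^2$ by at least $1$. Hence there are at most $\bar N^2$ updates in total.

For the third condition we use recursive least squares. At the $r$th update, with vector $g_r$, record an integer $k_r$ such that $z_r=g_r^\top\hat\theta+k_r\zeta/\bar N$ is within $\zeta/\bar N$ of $g_r^\top\theta$. Then let $\hat\theta$ minimize, over $\theta^0+E$, the function
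$$\mathcal J(\vartheta)=\|\vartheta-\theta^0\|_{4\Sigma}^2+\sum_r(g_r^\top\vartheta-z_r)^2.$$
We have $\min\mathcal J+\|\theta-\hat\theta\|_{\hat G}^2=\mathcal J(\theta)\le2\zeta^2$, which gives the third condition. Since $g_r^\top\hat G^{-1}g_r=7$ before the $r$th update, that update raises $\min\mathcal J$ by $k_r^2\zeta^2/(8\bar N^2)$. Therefore $\sum_rk_r^2\le16\bar N^2$, and only $e^{C\bar N^2}$ sequences $(k_r)$ can occur.

**Step 3: the code.** Stop at the first $N$ with $\gamma_N\ge\gamma^*$. Each step before the last contributes at least $c_1/4$ to the integral in (20). So the process stops before $\bar N$ steps. At that point $M(\gamma\theta)\preceq2\hat G$ for all $\gamma\in[0,\gamma^*]$.

The final pair $(\hat\theta,\hat G)$ is determined by $\theta^0$, $N$ and $(k_r)$. Set
$$\theta_j=\hat\theta,\qquad G=4C'\Sigma_E,\qquad B_j=C'(\hat G-4\Sigma_E),\qquad\ell_j=\ell_j^0+Cl2^j,$$
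with $C'$ large enough that (19) gives (i). Since $\operatorname{rank}B_j\le\bar N^2$ and $I_\theta\subset[-C\sigma l,C\sigma l]$, conditions (ii) and (iii) hold with $\Gamma^2\lesssim R^2+\sigma^2l$. Apply Lemma 5 with $u=l+5$. The total failure probability is below $0.05$. ∎

#### B.3.3 Proof of part (b)

For affine $a$, write $Z(a)=\mu e^{-2a_-}$, where $a_-=\max\{-a,0\}$, and let $\mu^a=e^{-2a_-}\mu/Z(a)$. This measure is log-concave, and $\mathsf{KL}(\mu^a\|\mu)\le\log(1/Z(a))$.

Fix $l$ and put $u_1=2^{-l-2}$, $u_2=3\cdot2^{-l-1}$ and $q_\theta=Q_\theta(u_2)$. For $h=2^{-k}C\sigma$ with $k\ge0$, consider the class of $\theta\in\Theta$ with $h<h_\theta(q_\theta)\le2h$. Let $a_\theta=(\theta^\top x-q_\theta)/h$. By (4), $Z(a_\theta)\in[u_2,2u_2]$ and $\mu^{a_\theta}a_\theta^2\lesssim1$.

Let $b_\theta$ be the mean of $\mu^{a_\theta}$, and $A_\theta$ the covariance of its marginal on $E$. By (4), (6) and Lemma 1(b), and by Lemma 2 respectively,
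$$\|V\|_{\theta,y}\lesssim\|V\|_{L^2(\mu^{a_\theta})}\quad(y\in I_\theta),\qquad\log\det(I+A_\theta/h^2)\lesssim D^2/h^2.\tag{22}$$

**Step 1: a packing bound.** Let $\mathcal B_\theta=\theta+\{v\in E:\|v\|_{A_\theta}\le ch\}$, with $c$ small. Apply (7) with $\xi_0$ the center of the slice, $x=h^{-2}$ and $\varsigma^2=c'h^2/D^2$. By (22), for $c'$ small,
$$\operatorname{Tr}\big(\varsigma^2(I+xA_\theta)^{-1}A_\theta\big)\le\varsigma^2h^2\log\det(I+xA_\theta)\le c^2h^2/2.$$
So, by Markov's inequality and (7), one fixed Gaussian measure gives every $\mathcal B_\theta$ mass at least $e^{-CD^2/h^2}$. A maximal disjoint family of these ellipsoids thus has at most $e^{CD^2/h^2}$ members. Partition the class into cells by assigning each $\theta$ to a center $\theta'$ of this family with $\mathcal B_\theta\cap\mathcal B_{\theta'}\ne\emptyset$.

**Step 2: comparison within a cell.** Let $\theta+v=\theta'+v'$ be a common point of the two ellipsoids. Put
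$$a=a_\theta+v^\top(x-b_\theta)/h,\qquad a'=a_{\theta'}+v'^\top(x-b_{\theta'})/h.$$
By Lemma 1(a), $Z(a)\asymp Z(a')\asymp u_2$, and both $\mu^aa^2$ and $\mu^{a'}a'^2$ are bounded. The difference $a-a'$ is a constant $t$. By symmetry assume $t\ge0$. Then
$$1\lesssim Z(a')/Z(a)\le e^{-t}+\mu^a(a>t/2),$$
which forces $t\lesssim1$. Consequently, second moments of affine functions under $\mu^{a_\theta}$, $\mu^a$, $\mu^{a'}$ and $\mu^{a_{\theta'}}$ are all comparable. In particular $a_\theta$ is bounded in $L^2(\mu^{a_{\theta'}})$. Writing $A=A_{\theta'}$ and $b=b_{\theta'}$, we conclude that
$$\|\theta-\theta'\|_A\lesssim h,\qquad|\theta^\top b-q_\theta|\lesssim h,\qquad\|w^\top(x-b)\|_{\theta,y}\lesssim\|w\|_A\quad(w\in E,\ y\in I_\theta).$$

**Step 3: the code.** On each cell, translate $\mu$ by $-b$. This does not affect regularity, and places $I_\theta$ in $[-Ch,Ch]$. Write $CA=G+B$, where $G$ is $CA$ with its eigenvalues truncated at $h^2$. By (22), $\operatorname{Tr}G\lesssim D^2$ and $\operatorname{rank}B\lesssim D^2/h^2$.

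The cell lies in $\theta'+\{w\in E:\|w\|^2+\|w\|_A^2/h^2\le C\}$. Its Gaussian width in $\|\cdot\|_A$ is therefore $\lesssim(\operatorname{Tr}A(I+A/h^2)^{-1})^{1/2}\lesssim D$. Use Lemma 4 with $\delta_0=h$, put $B_j=B$, and increase the lengths by $C(D^2/h^2+2^j)$. Lemma 5 then applies with $\Gamma\lesssim D$.

Take $u=CD^2/h^2+k+\log(n2^{-l})+6$. Then $h^2u\lesssim D^2+h^2\log(2n2^{-l})$, and $h\asymp\eta_\theta(2^{-l})$. The failure probability, summed over cells, $k$ and $l$, is below $0.05$. ∎

### B.4 Proof of Proposition 2

We keep the notation $Z(a)$ and $\mu^a$ from Appendix B.3.3.

**Lemma 6 (Many points in a small halfspace).** *Fix $\xi_0\in\mathbb R^d$, $\beta>0$, $m\ge1$ and $s\le C_2L$. Consider affine functions $a$ with $Z(a)\le e^{-s}$ whose gradient $\xi\in\xi_0+E$ satisfies $\|\xi-\xi_0\|\le\beta$. The probability $p_m$ that some such $a$ is nonnegative at $X_1,\dots,X_m$ satisfies*
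$$\log p_m\le-ms+C\big[m+\beta R\sqrt m+\kappa m^{1/3}(1+\sigma\beta)\big],$$
*where $C$ depends only on $C_2$.*

*Proof.* We may assume $s>0$. Adding a constant to $a$, we may also assume $Z(a)=e^{-s}$. Let $b$ be the mean of $\mu^a$, and $A$ the covariance of its marginal on $E$. Let $\Gamma(x)$ be the upper bound of Lemma 2, and put $\mathsf C=(x/m)(I+xA)^{-1}$. Then $\operatorname{Tr}(\mathsf CA)\le\Gamma(x)/m$.

Apply Lemma 3 with $k=\lceil C\Gamma(x)/m\rceil$. It gives a symmetric set of vectors $v\in E$, of $\mathcal N(0,\mathsf C)$-measure at least $e^{-Ck}$, on which $\mu^ae^{2|v^\top(\cdot-b)|}\le2e^k$. For these $v$, the halfspace $\{a+v^\top(\cdot-b)\ge0\}$ has $\mu$-measure at most $2e^{k-s}$. For at least one of $v$ and $-v$, this halfspace contains at least half of $X_1,\dots,X_m$.

Let $\mathcal H(\xi')$ be the union of the halfspaces with inner normal $\xi'$ and measure at most $2e^{k-s}$. Let $\pi=\mathcal N(\xi_0,(x/m)I_E)$. Neither depends on $a$. By (7) and the pigeonhole principle, some set $J$ of $\lceil m/2\rceil$ indices satisfies
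$$\pi\{\xi':X_i\in\mathcal H(\xi')\text{ for all }i\in J\}\ge\exp\big(-C[m+\Gamma(x)+m\beta^2/x]\big).$$
For fixed $J$, the left side has expectation at most $(2e^{k-s})^{|J|}$. The remaining points are independent of those in $J$, and satisfy the event defining $p_{\lfloor m/2\rfloor}$. Markov's inequality and a union bound over $J$ give
$$p_m\le p_{\lfloor m/2\rfloor}\exp\big(-\lceil m/2\rceil s+C[m+\Gamma(x)+m\beta^2/x]\big).$$
Choose $x=\min\{\beta\sqrt m/R,\ (m\beta^2/\sigma)^{2/3}/\kappa\}$. The bracket is then $\lesssim m+\beta R\sqrt m+\kappa+\kappa(\sigma^2\beta^2m)^{1/3}$. Iterate down to $p_0=1$. ∎

We now prove the proposition. With probability at least $0.96$, $\max_i\|X_i\|\le5R\sqrt n$, and we assume this below.

**Step 1: dyadic blocks.** Given $(\theta,m,h,q)$, choose an integer $k_*\ge0$ with $h_*=2^{-k_*}C_0\bar\sigma\in(h/2,h]$. For $2^j\le m$, let $J_j$ index the sample points whose ranks lie in $(2^{j-1},2^j]$, and put $m_j=|J_j|$.

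Let $y_j$ be the largest number of the form $2^{k_j}h_*$, with integer $k_j\ge0$, that is at most $U_{(2^j)}-q$. We only consider the initial range of $j$ for which it exists. The tail assumption gives $q\ge\operatorname{med}U-h$. Hence $k_*,k_j\le3L$ for large $n$. With a large universal $C_1\geq24$, put
$$\bar\rho=C_1L,\qquad\rho_j=2^{k_j}\wedge\bar\rho,\qquad h_j=y_j/\rho_j,\qquad s_j=\log(n/m)+\rho_j/4.$$
The numbers $h_j\ge h_*$ are nonincreasing in $j$.

**Step 2: nested convex sets.** Let $\mathcal C_j$ be the set of $\vartheta\in\Theta$ for which some affine $a$ with gradient $\vartheta/h_j$ satisfies
$$a(X_i)\ge0\quad(i\in J_j),\qquad\mu(a+z)_+\le2e^{z-s_j}\quad(z\ge0).\tag{23}$$
This set is compact and convex. Condition (23) implies $\mu(a\ge-z)\le2e^{1+z-s_j}$ for $z\geq0$, and hence $Z(a)\le e^{3-s_j}$.

The direction $\theta$ belongs to $\mathcal C_j$, with $a=(\theta^\top x-q-y_j)/h_j$. Indeed, if $h_j=h_*$, then $\mu(a>z')\le(m/n)e^{-(\rho_j+z')h_*/h}$ for all $z'$. Otherwise $\rho_j=\bar\rho$, and $\mu(a>z')\le e^{-(\bar\rho+z')/2}$ for all $z'$. In both cases, integrating over $z'\ge-z$ gives (23).

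Let $\vartheta_{-1}$ be the center of $\Theta$, and let $\vartheta_j$ be its Euclidean projection onto $\mathcal C_0\cap\dots\cap\mathcal C_j$. These sets are nested, so
$$\|\vartheta_j-\vartheta_{-1}\|^2\ge\|\vartheta_{j-1}-\vartheta_{-1}\|^2+\|\vartheta_j-\vartheta_{j-1}\|^2.$$
Round $\|\vartheta_j-\vartheta_{j-1}\|$ up to $b_j\in\{1,\frac12,\dots,2^{-j}\}$. Then $\sum_jb_j^2\lesssim1$.

**Step 3: the union bound.** Fix $k_*$, $m$, $j$, $(k_i,b_i)_{i\le j}$, and disjoint sets $J_0,\dots,J_j$ of the prescribed sizes. The point $\vartheta_{i-1}$ is then a function of the observations in $J_0,\dots,J_{i-1}$. Apply Lemma 6 successively to the blocks, with $\xi_0=\vartheta_{i-1}/h_i$, $\beta=b_i/h_i$ and $s=s_i-3$. The configuration occurs with probability at most $\prod_{i\le j}e^{-m_is_i+C\Gamma_i}$, where
$$\Gamma_i=m_i+b_iR\sqrt{m_i}/h_i+\kappa m_i^{1/3}(1+\sigma/h_i).$$

There are at most $(en/m_i)^{m_i}$ choices of $J_i$. Give the remaining parameters the summable weights $2^{-k_*}m^{-2}\prod_{i\le j}2^{-k_i}e^{-Cm_i}$. With probability at least $0.95$, every configuration that occurs satisfies
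$$\sum_{i\le j}m_i\rho_i/4\le k_*+2\log m+\sum_{i\le j}\big[m_i\log(em/m_i)+k_i+C\Gamma_i\big].$$
Since $k_i\le C+\rho_i/8$ and $h_i\ge h_j$, it follows that
$$m_j\rho_j\le C'\Big[m_j\log\frac{em}{m_j}+k_*\Big]+C\big[m_j+\kappa m_j^{1/3}\big]+\frac C{h_j}\Big[\sigma\kappa m_j^{1/3}+R\sum_{i\le j}b_i\sqrt{m_i}\Big],$$
where $C'$ does not depend on $C_1$.

**Step 4: conclusion.** Suppose $\rho_j=\bar\rho$. Since $\kappa\lesssim L^{2/3}$, choosing first $C_1$ and then $n$ large makes the first two terms sum to at most $m_j\bar\rho/2$. If instead $\rho_j<\bar\rho$, then $h_j=h_*$, and $h_*k_*\le C_0\bar\sigma$. In both cases,
$$y_j\lesssim_{C_0}\ \bar\sigma\kappa\,m_j^{-2/3}+\tilde r_j,\qquad\tilde r_j:=h\log\frac{em}{m_j}+\frac R{m_j}\sum_{i\le j}b_i\sqrt{m_i}.$$
Young's convolution inequality and $\sum_jb_j^2\lesssim1$ give $\sum_jm_j\tilde r_j^2\lesssim mh^2+R^2$.

Finally, let $i\le m$ with $2^j\le i<2^{j+1}$. Then $U_{(i)}-q\le2y_j$ if $y_j$ is defined, and $U_{(i)}-q\le h$ otherwise. Take $r_i=C\tilde r_j$ in the first case and $r_i=h$ in the second. ∎
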